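\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{{\rm d}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\vr}{\vec{r}}
\newcommand{\vw}{\vec{w}}
\newcommand{\vv}{\vec{v}}
\newcommand{\va}{\vec{a}}
\newcommand{\vk}{\vec{k}}
\newcommand{\vl}{\vec{\lambda}}
\newcommand{\rD}{r^{\rm D}}
\newcommand{\pd}{\hat{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Choice bias, gain fluctuations and the number of trials needed to infer the read-out of Poisson neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choice probabilities confound the read-out of sensory neurons with noise correlations and feedback. In Gaussian models, their dependence on choice bias (Haefner, 2015) does not remove this ambiguity. Here we determine what it costs to remove it for neurons that are independent and Poisson given their rates. We assume that the decision criterion can be moved by known amounts without affecting the neurons. The decision variable is a polynomial in the recorded spike counts plus a sub-Gaussian hidden term, which may depend on the rates in any way.

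If the rates lie in a known compact semi-algebraic set of positive vectors, there are exactly two cases. If the set contains no gain fluctuation, meaning no curve along which the log-rates move on a straight line, accuracy $\epsilon$ takes a number of trials polynomial in $1/\epsilon$. If it contains one, the best design takes $\exp\Theta(\epsilon^{-2})$ trials in the worst case. For linear read-outs we also give an estimator that does not need to know the set. Under generic additive low-rank variability, it recovers the weights of all recorded neurons from pairwise statistics at the square-root rate. In contrast, in a 2-pool model with a gain fluctuation, telling pure feedforward read-out from pure feedback can take a number of trials exponential in the mean spike count of a pool.
\end{abstract}

\section{Introduction}

Choice probabilities (CPs) are measured in order to learn what sensory neurons contribute to a decision. But a neuron can predict the choice without influencing it, because it is correlated with neurons that do (Shadlen et al., 1996) or because it receives feedback (Nienborg and Cumming, 2009). Haefner et al.\ (2013) expressed CPs in terms of the read-out weights and the covariance of the whole population. Inverting this relation from a partial recording requires further assumptions about the population or the decoder (Wohrer and Machens, 2013; Pitkow et al., 2015). Haefner (2015) derived the dependence of choice signals on choice bias and proposed it as a test of the feedforward framework. Chicharro et al.\ (2021) obtained this dependence in a Gaussian threshold model that includes feedback as well. In Gaussian models with hidden shared variability, even a direct measurement of the decision variable leaves the weights undetermined (D'Amour, 2019).

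We ask whether the read-out of the recorded neurons can be inferred from spike counts and biased choices, with no model of how the rest of the brain enters the decision. For conditionally Poisson neurons with a polynomial read-out, and under the regularity conditions below, the cost is decided by one geometric property of the shared variability. Apart from a gain fluctuation whose profile across neurons mimics a change of weights, every source of confounding can be removed with polynomially many trials.

\section{Results}

We record the spike counts $\vr=(r_1,\dots,r_n)$ of $n$ neurons on independent repetitions of a stimulus. On each trial a hidden state fixes their rates $\vl=(\lambda_1,\dots,\lambda_n)$ and a real number $R$. Given $(\vl,R)$, the counts are independent and Poisson with means $\lambda_i$, as in the usual doubly stochastic description (Goris et al., 2014). The decision variable is
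\begin{align}
\rD=G(\vr)+R, \label{eq_model}
\end{align}
where the read-out $G$ is a polynomial with $G(\vec 0)=0$. The classical case is $G(\vr)=\vw^\top\vr$. The term $R$ collects unrecorded neurons, internal states and decision noise. Its dependence on $\vl$ is arbitrary, which allows both correlations with unrecorded neurons and feedback from $R$ onto the rates.

The subject makes choice 1 if $\rD>\theta$. We write $\chi$ for the indicator of this event and $\pd(\theta)$ for its probability. The experimenter sets the criterion $\theta$, possibly at random and in the light of earlier trials, but independently of the current $(\vl,R,\vr)$. For example, $\theta$ may be a reference stimulus shown after the spikes have been counted. Only $(\theta,\vr,\chi)$ is observed.

\paragraph{Combining bias conditions.}
For a polynomial $h$, let $\Delta_{\rm choice}h$ be the mean of $h(\vr)$ before choice 1 minus its mean before choice 2. Since $\int(\chi-1_{\theta<0})\,\rd\theta=\rD$, finite second moments give Hoeffding's identity
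\begin{align}
\int_{-\infty}^\infty \pd(1-\pd)\,\Delta_{\rm choice}h\;\rd\theta={\rm Cov}\left(h(\vr),\rD\right). \label{eq_grand}
\end{align}
Thus choice-triggered averages can be combined across biases without any Gaussian assumption. For a single-trial version, draw $\theta$ from the standard Cauchy distribution and put $Y=\pi(1+\theta^2)(\chi-1_{\theta<0})$. Then
\begin{align}
\E[Y\,|\,\vr,\rD]=\rD,\qquad \E[Y^2\,|\,\vr,\rD]=\pi\left(|\rD|+|\rD|^3/3\right). \label{eq_Y}
\end{align}
This is the special-regressor device of Lewbel (2000). We call it the Cauchy design.

For a multi-index $\alpha$ let $(\vr)_\alpha=\prod_i r_i(r_i-1)\cdots(r_i-\alpha_i+1)$. For a polynomial $Q(\vl)$, let $Q^*(\vr)$ be obtained by replacing each $\vl^\alpha$ by $(\vr)_\alpha$. Then $\E[Q^*(\vr)\,|\,\vl,R]=Q(\vl)$. If $Q$ vanishes on all rates that occur, $Q^*$ is therefore uncorrelated with the hidden state, and it can predict the choice only through the read-out. The question is whether there are enough such statistics to recover $G$.

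\paragraph{The dichotomy.}
Let $\circ$ denote the elementwise product. A \emph{gain arc} with profile $\vv\ne\vec0$ is a set
\begin{align*}
\left\{\vl^0\circ e^{u\vv}:\ |u|\le\eta\right\},\qquad \vl^0\in(0,\infty)^n,\quad \eta>0 .
\end{align*}
Along it, a common signal $u$ multiplies the rate of neuron $i$ by $e^{uv_i}$.

Let $K\subset(0,\infty)^n$ be a nonempty compact set that is semi-algebraic, i.e.\ a finite union of sets defined by finitely many polynomial equations and inequalities. Fix $q\ge1$ and $\sigma>0$. Let $\mathcal C$ be the class of all models (\ref{eq_model}) with
\begin{align*}
\vl\in K,\qquad \deg G\le q,\qquad \|G\|\le1,\qquad \E\exp(R^2/\sigma^2)\le2,
\end{align*}
where $\|G\|$ is the Euclidean norm of the coefficients. The best worst-case error after $T$ trials is
\begin{align*}
e_T=\inf\ \sup_{\mathcal C}\ \E\|\hat G-G\|,
\end{align*}
where the infimum is over all designs, including adaptive ones, and all estimators. For $q=1$ and $\va\in\R^n$, define $e_T(\va)$ in the same way for the single number $\va^\top\vw$. Throughout, $c$ and $C$ denote positive constants that do not depend on $T$.

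\begin{theorem}\label{th_main}
For the class $\mathcal C$ and all large $T$:
\begin{enumerate}
\item[(a)] If $K$ contains no gain arc, then $e_T\le CT^{-\gamma}$ for some $\gamma>0$.
\item[(b)] If $K$ contains a gain arc, then $c/\sqrt{\log T}\le e_T\le C/\sqrt{\log T}$.
\item[(c)] For $q=1$, the same two statements hold for $e_T(\va)$ when only gain arcs with $\va^\top\vv\ne0$ are counted.
\end{enumerate}
All upper bounds are attained by the Cauchy design.
\end{theorem}

A finite set of network states falls under (a). A single neuron whose rate ranges over an interval falls under (b), as does any $K$ with interior points.

Consider also additive shared variability, $\vl=\bar{\vl}+B\vec z$, with $\ell$ factors, $1\le\ell<n$. Call it \emph{generic} if all $\ell\times\ell$ minors of $B$ and all $(\ell+1)\times(\ell+1)$ minors of $(\bar{\vl},B)$ are nonzero. A generic factor model with $n\ge2\ell$ contains no gain arc (Methods). Twice as many recorded neurons as factors therefore suffice for case (a), for read-outs of any fixed degree and any number of unrecorded neurons.

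\paragraph{An estimator for linear read-outs.}
Theorem \ref{th_main} treats $K$ as known and is uniform over all distributions on it. Its exponent $\gamma$ can be arbitrarily small for some $K$ (Methods). For a fixed distribution, the constraints on the rates can instead be learned from the data, at the usual rate $T^{-1/2}$.

Fix $d\ge1$ and define matrices indexed by $|\alpha|,|\beta|\le d$:
\begin{align*}
H_{\alpha\beta}=\E\,(\vr)_{\alpha+\beta},\qquad J_{\alpha\beta}=\E\left[(\vr)_{\alpha+\beta}\,\rD\right],\qquad A_{\vv}={\rm diag}(\alpha^\top\vv).
\end{align*}
Let $\Pi$ be the orthogonal projection onto $\ker H$. Let $M\subset\R^n$ be the common zero set of the polynomials of degree at most $d$ that vanish at $\vl$ almost surely. Its \emph{gain symmetries} are
\begin{align*}
L=\left\{\vv:\ e^{u\vv}\circ M=M\ \text{for all }u\in\R\right\}.
\end{align*}

\begin{theorem}\label{th_est}
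Let $G(\vr)=\vw^\top\vr$, and let $(\vl,R)$ have any distribution with finite moments of all orders. Then $L$ is a linear subspace, and the solutions $\vv$ of the linear system
\begin{align}
HA_{\vv}\Pi=J\Pi \label{eq_linear}
\end{align}
are exactly $\vw+L$. Under the Cauchy design there is an explicit estimator $\hat{\vw}$, depending only on $d$ and the data, such that $\sqrt T(\hat{\vw}-\vw^\perp)$ converges to a centered normal distribution. Here $\vw^\perp$ is the projection of $\vw$ onto $L^\perp$. For a generic factor model in which $\vec z$ has nonsingular covariance, $d=1$ gives $L=\{\vec0\}$, so all weights are recovered.
\end{theorem}

For $d=1$, $H$ is given by the means and covariances of the recorded neurons. By (\ref{eq_grand}) and $H\Pi=0$, the matrix $J\Pi$ is then given by the choice-triggered averages of single counts and of products of two counts. Nothing about unrecorded neurons is needed.

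\paragraph{Feedback that imitates a read-out.}
The obstacle in case (b) is explicit. Let $\mu$ be a distribution of rate vectors with bounded support, let $\vv\in\R^n$, and let $\delta,\eta,s>0$. Draw $(\vl^0,u)$ from the distribution proportional to
\begin{align}
\exp\left\{\sum_i\lambda^0_i\left(e^{uv_i}-1\right)-\frac{s^2u^2}{2\delta^2}\right\}1_{|u|\le\eta}\;\mu(\rd\vl^0)\,\rd u \label{eq_prior}
\end{align}
and put $\vl=\vl^0\circ e^{u\vv}$. Consider two decision variables:
\begin{align*}
\text{feedforward:}\quad&\rD=\delta\,\vv^\top\vr+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,s^2)\ \text{independent of everything else},\\
\text{feedback:}\quad&\rD=s^2u/\delta .
\end{align*}
In the first model, all choice-related activity is due to the read-out of the recorded neurons. In the second, their weights are zero and the decision variable sets their gain.

\begin{theorem}\label{th_dual}
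The total variation distance between the distributions of $(\vr,\rD)$ in these two models equals the probability, in the feedforward model, that $|\rD|>s^2\eta/\delta$. For fixed $\mu,\vv,\eta,s$ it is at most $Ce^{-c/\delta^2}$, with constants independent of $\delta$.
\end{theorem}

If $\mu$ is supported on $M$ and $\vv\in L$, both models keep their rates in $M$. This explains why Theorem \ref{th_est} leaves out the component of $\vw$ in $L$.

\paragraph{The 2-pool model.}
Let $r_1,r_2$ be the summed counts of two pools, each firing about $\Lambda$ spikes, with read-out $\delta(r_1-r_2)$ and $\delta$ of order $\Lambda^{-1/2}$.

Suppose first that the pools fluctuate multiplicatively, $\vl=(\Lambda e^u,\Lambda e^{-u})$. For every $\rho\in(0,1)$, Theorem \ref{th_dual} gives a feedforward model in which the pools produce a fraction $\rho^2+o(1)$ of the variance of $\rD$ as $\Lambda\to\infty$, and a feedback model within distance $Ce^{-c\Lambda}$ of it (Methods). Telling them apart takes exponentially many trials in $\Lambda$, whatever biases are used. This holds even if the recorded pools produce 99\% of the variance.

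Suppose instead that they fluctuate additively, with $\lambda_1+\lambda_2=2\Lambda$ known and $\E(\lambda_1-\lambda_2)^2$ of order $\Lambda$. Then, whatever the feedback,
\begin{align}
\delta=\frac{\E\left[(r_1-r_2)(r_1+r_2-1-2\Lambda)\,Y\right]}{\E(r_1-r_2)^2-2\Lambda}. \label{eq_pool}
\end{align}
If each moment of $R$ and of $(\lambda_1-\lambda_2)/\sqrt\Lambda$ stays bounded, $O(\Lambda)$ trials give $\delta$ to any fixed relative precision.

\section{Discussion}

Within the class $\mathcal C$, gain fluctuations are the only form of shared variability that prevents the read-out from being estimated at a polynomial rate. When they are allowed, the optimal error is of order $1/\sqrt{\log T}$. The estimator that attains it relies on trials with extreme bias, the regime in which the bias factor of Haefner (2015) diverges.

The closest earlier work concerns causal inference with several causes and a shared confounder. Wang and Blei (2019) proposed adjusting for fitted latent factors, and D'Amour (2019) showed that this does not identify effects even in a linear Gaussian model. Identification has been obtained with a parametric outcome model (Kong et al., 2022), and with auxiliary variables or a majority of null effects (Miao et al., 2023). Qiao et al.\ (2026) study causal structure in Poisson branching models with latent variables. Here the hidden term is unmodeled, all weights may be nonzero, and the condition for a polynomial rate is both necessary and sufficient.

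Several of our tools have precedents. Statistics whose mean vanishes for every hidden state are the basis of functional differencing (Bonhomme, 2012). Xie and Seung (2004) use Poisson variability as a natural perturbation when the rates are known. The logarithmic upper bound is a quantitative form of identification at infinity (D'Haultf{\oe}uille and Maurel, 2013). The distribution (\ref{eq_prior}) is a truncated version of the one behind the Dutch identity with normal posteriors (Holland, 1990), and Lemma \ref{lem_line} is a classical fact of projective duality (see Kleiman, 1986).

Two consequences concern tests of the feedforward framework. First, if the recorded neurons have no influence on the choice, then $\Delta_{\rm choice}Q^*=0$ at every bias for every $Q$ that vanishes on the rates. This null hypothesis can be tested without a model of the feedback. Second, the difficult case is biologically plausible. For independent Poisson neurons with tuning curves $f_i$, the locally optimal weights are proportional to $f_i'/f_i$. A gain arc through $\vec f$ with this profile is tangent to $\vec f'$, the direction in which feedback of beliefs is predicted to move the rates (Lange and Haefner, 2022).

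The assumptions limit these conclusions. Spiking must be conditionally Poisson, and the recorded and hidden contributions must add. The counted spikes must not act back on the rates within the counting window. A bias induced by changing the stimulus that drives the recorded neurons is not covered. Constraints on the rates must hold accurately, as the two tangent curves in the 2-pool example show. We have not determined the best exponent $\gamma$, and part (a) makes no claim about sets that are not semi-algebraic.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Bonhomme, S. (2012). Functional differencing. Econometrica 80, 1337--1385.

Chicharro, D., Panzeri, S., and Haefner, R.M. (2021). Stimulus-dependent relationships between behavioral choice and sensory neural responses. eLife 10, e54858.

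D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. AISTATS. arXiv:1902.10286.

D'Haultf{\oe}uille, X., and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. Econometric Theory 29, 213--224.

Goris, R.L.T., Movshon, J.A., and Simoncelli, E.P. (2014). Partitioning neuronal variability. Nat.\ Neurosci.\ 17, 858--865.

Haefner, R.M. (2015). A note on choice and detect probabilities in the presence of choice bias. arXiv:1501.03173.

Haefner, R.M., Gerwinn, S., Macke, J.H., and Bethge, M. (2013). Inferring decoding strategies from choice probabilities in the presence of correlated variability. Nat.\ Neurosci.\ 16, 235--242.

Holland, P.W. (1990). The Dutch identity: a new tool for the study of item response models. Psychometrika 55, 5--18.

Kleiman, S.L. (1986). Tangency and duality. CMS Conf.\ Proc.\ 6, 163--225.

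Kong, D., Yang, S., and Wang, L. (2022). Identifiability of causal effects with multiple causes and a binary outcome. Biometrika 109, 265--272.

Lange, R.D., and Haefner, R.M. (2022). Task-induced neural covariability as a signature of approximate Bayesian learning and inference. PLoS Comput.\ Biol.\ 18, e1009557.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. J.\ Econometrics 97, 145--177.

Miao, W., Hu, W., Ogburn, E.L., and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. J.\ Am.\ Stat.\ Assoc.\ 118. arXiv:2011.04504.

Nienborg, H., and Cumming, B.G. (2009). Decision-related activity in sensory neurons reflects more than a neuron's causal effect. Nature 459, 89--92.

Pitkow, X., Liu, S., Angelaki, D.E., DeAngelis, G.C., and Pouget, A. (2015). How can single sensory neurons predict behavior? Neuron 87, 411--423.

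Qiao, J., Zeng, Z., Cai, R., Chen, Z., and Hao, Z. (2026). On the identifiability of Poisson branching structural causal model under latent confounding. ICML.

Shadlen, M.N., Britten, K.H., Newsome, W.T., and Movshon, J.A. (1996). A computational analysis of the relationship between neuronal and behavioral responses to visual motion. J.\ Neurosci.\ 16, 1486--1510.

Wang, Y., and Blei, D.M. (2019). The blessings of multiple causes. J.\ Am.\ Stat.\ Assoc.\ 114, 1574--1596.

Wohrer, A., and Machens, C. (2013). Percept formation from neural populations in sensory decision-making tasks. arXiv:1303.1939.

Xie, X., and Seung, H.S. (2004). Learning in neural networks by reinforcement of irregular spiking. Phys.\ Rev.\ E 69, 041909.\par}

\section{Methods}

We use three standard facts about semi-algebraic sets (Bochnak et al., 1998, Chapter 2 and Section 3.3).
\begin{enumerate}
\item[(F1)] Polynomial images of semi-algebraic sets are semi-algebraic. Every semi-algebraic set is a finite union of smooth manifolds, and its dimension is the largest of their dimensions.
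\item[(F2)] Let $Z\subset\R^N$ be semi-algebraic of dimension $m$. Outside a semi-algebraic subset of smaller dimension, the gradients at a point of $Z$ of the polynomials vanishing on $Z$ span a space of dimension $N-m$.
\item[(F3)] ({\L}ojasiewicz inequality.) Let $f_1,f_2$ be continuous semi-algebraic functions on a compact semi-algebraic set, with $f_2=0$ wherever $f_1=0$. Then $|f_2|^\nu\le C|f_1|$ for some integer $\nu\ge1$.
\end{enumerate}

The first lemma computes the correlation of $Q^*$ with a polynomial read-out.

\begin{lemma}\label{lem_pois}
For polynomials $Q$ and $h$, with $\bar h(\vl)=\E[h(\vr)\,|\,\vl]$,
\begin{align}
\E[Q^*(\vr)h(\vr)\,|\,\vl]=\sum_\alpha\frac{\vl^\alpha}{\alpha!}\,\partial^\alpha Q(\vl)\,\partial^\alpha\bar h(\vl). \label{eq_prod}
\end{align}
Suppose $h$ has degree $p\ge1$ and leading homogeneous part $g$, and $Q=FP^p$ for polynomials $F$ and $P$. Wherever $P(\vl)=0$, the right side equals $p!\,F(\vl)\,g(\vl\circ\nabla P(\vl))$.
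\end{lemma}

\begin{proof}
We have $\prod_i(1+x_i)^{r_i}=\sum_\beta(\vr)_\beta\,\vec x^\beta/\beta!$, and
\begin{align*}
\E\Big[\prod_i(1+x_i)^{r_i}(1+y_i)^{r_i}\,\Big|\,\vl\Big]
=e^{\vl^\top(\vec x+\vec y+\vec x\circ\vec y)}
=\sum_\alpha\frac{\vl^\alpha}{\alpha!}\left(\partial_{\vl}^\alpha e^{\vl^\top\vec x}\right)\left(\partial_{\vl}^\alpha e^{\vl^\top\vec y}\right).
\end{align*}
Comparing coefficients in $\vec x$ and $\vec y$ proves (\ref{eq_prod}) when $Q^*$ and $h$ are falling factorials. The general case follows by bilinearity.

The polynomial $\bar h$ also has leading part $g$. So terms with $|\alpha|>p$ vanish, and for $|\alpha|=p$ the number $\partial^\alpha\bar h/\alpha!$ is the corresponding coefficient of $g$. Where $P=0$, we have $\partial^\alpha Q=0$ for $|\alpha|<p$ and $\partial^\alpha Q=p!\,F\,(\nabla P)^\alpha$ for $|\alpha|=p$. Summing gives the claim.
\end{proof}

The vector $\vl\circ\nabla P$ is the gradient of $P$ with respect to the log-rates. The second lemma shows that if such normal vectors satisfy a polynomial equation, there is a straight segment in the log-rates.

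\begin{lemma}\label{lem_line}
Let $X\subset\R^n$ be a nonempty smooth manifold. If a nonzero polynomial $g$ vanishes on every normal vector of $X$, then $X$ contains a straight segment of positive length.
\end{lemma}

\begin{proof}
The pairs $(\vec x,\vec\xi)$ with $\vec x\in X$ and $\vec\xi$ normal to $X$ at $\vec x$ form a manifold $\mathcal X$ of dimension $n$. The form $\sum_i\xi_i\,\rd x_i$ vanishes on $\mathcal X$, hence so does its derivative $\sum_i\rd\xi_i\wedge\rd x_i$.

The projection $(\vec x,\vec\xi)\mapsto\vec\xi$ maps $\mathcal X$ into $\{g=0\}$, so its maximal rank $b$ is less than $n$. Work near a point $(\vec x_0,\vec\xi_0)$ of maximal rank. By the constant rank theorem, the local image is a manifold $\Xi$ of dimension $b$, and the local fiber over $\vec\xi_0$ is a connected submanifold of $X$ of dimension $n-b$.

At any point of this fiber, let $(\vec y,\vec0)$ be tangent to the fiber and $(\vec y',\vec\xi')$ tangent to $\mathcal X$. The vanishing of the 2-form gives $\vec y^\top\vec\xi'=0$. Since $\vec\xi'$ ranges over the tangent space $T_{\vec\xi_0}\Xi$, the fiber lies in the affine space $\vec x_0+(T_{\vec\xi_0}\Xi)^\perp$. Both have dimension $n-b\ge1$. The fiber is therefore open in this affine space and contains a segment.
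\end{proof}

\paragraph{Theorem \ref{th_main}: polynomial upper bounds.}
For (a), let $\mathcal B$ be the set of nonzero homogeneous polynomials in $n$ variables of degrees $1,\dots,q$. For (c), let it be the set of linear forms $\vec\xi\mapsto\vv^\top\vec\xi$ with $\va^\top\vv\neq0$. We identify polynomials with their coefficient vectors, so $\mathcal B$ is semi-algebraic. Assume that $K$ contains no gain arc of the relevant kind. Then:
\begin{quote}
$(*)$ There is no $g\in\mathcal B$ and nonempty smooth manifold $X\subset K$ such that $g$ vanishes on all normal vectors of $\log X$.
\end{quote}
In case (a) this follows from Lemma \ref{lem_line}. In case (c), $\vv$ would be tangent to $\log X$ everywhere, and an integral curve of this constant vector field would give a gain arc with profile $\vv$.

\emph{Step 1: a finite family of constraints.}
Define semi-algebraic sets $Z_0=\mathcal B\times K\supset Z_1\supset\cdots$ as follows. Let $E_j$ be the real linear span of a finite generating set of the ideal of polynomials $P(g,\vl)$ that vanish on $Z_j$. Put
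\begin{align*}
Z_{j+1}=\left\{(g,\vl)\in Z_j:\ g\left(\vl\circ\nabla_{\vl}P(g,\vl)\right)=0\ \text{for all }P\in E_j\right\}.
\end{align*}
This is the intersection of $Z_j$ with an algebraic set. We claim that $\dim Z_{j+1}<\dim Z_j$ whenever $Z_j$ is nonempty.

Otherwise, by (F1), $Z_{j+1}$ contains a smooth manifold $U$ of dimension $\dim Z_j$ that avoids the exceptional set in (F2). At points of $Z_j$, the gradients of the generators span the gradients of the whole ideal. They are normal to $U$, so by (F2) they span its normal space.

Shrink $U$ so that the projection $(g,\vl)\mapsto g$ has constant rank on it, and take a nonempty fiber $\{g\}\times X$. Then $X\subset K$ is a smooth manifold. Its tangent space at $\vl$ consists of the $\vec y$ for which $(0,\vec y)$ is tangent to $U$, i.e.\ for which $\vec y^\top\nabla_{\vl}P=0$ for all $P\in E_j$. The normal vectors of $\log X$ at $\log\vl$ are therefore exactly the vectors $\vl\circ\nabla_{\vl}P$ with $P\in E_j$. Since $U\subset Z_{j+1}$, the polynomial $g$ vanishes on all of them. This contradicts $(*)$ and proves the claim.

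Hence the chain reaches the empty set after finitely many steps. Let $d_1\ge1$ bound the degrees in the spaces $E_j$ used up to that point, and put $d_2=2qd_1$.

\emph{Step 2: finitely many moments determine the read-out.}
Let $\vec\tau$ be the vector of moments
\begin{align*}
\E\,(\vr)_\alpha\quad(|\alpha|\le d_2+q),\qquad \E\left[(\vr)_\alpha\,\rD\right]\quad(|\alpha|\le d_2).
\end{align*}
Take two models with rates in $K$, square-integrable $R$, read-outs $G$ and $G'$, and the same $\vec\tau$. Write $\E$ and $\E'$ for their expectations. Suppose that $G\neq G'$ in case (a), or that $\va^\top\vw\neq\va^\top\vw'$ in case (c). Then $h=G-G'$ has degree $p\ge1$, and its leading part $g$ belongs to $\mathcal B$.

Let $S\subset K$ be the support of $\vl$ in the first model, and let $P$ be a polynomial of degree at most $d_1$ that vanishes on $S$. Since $\vec\tau$ determines $\E P(\vl)^2$, we have $P(\vl)=0$ almost surely in both models. Put $Q=g(\vl\circ\nabla P)\,P^p$, which has degree at most $d_2$. In both models the mean of $Q^*R$ equals that of $Q(\vl)R$, which is zero. Therefore
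\begin{align*}
\E[Q^*G]=\E[Q^*\rD]=\E'[Q^*\rD]=\E'[Q^*G']=\E[Q^*G'],
\end{align*}
where the last equality holds because $Q^*G'$ has degree at most $d_2+q$. By Lemma \ref{lem_pois},
\begin{align*}
0=\E[Q^*h]=p!\;\E\left[g(\vl\circ\nabla P)^2\right].
\end{align*}
So $g(\vl\circ\nabla P)$ also vanishes on $S$.

Apply this to $P(g,\cdot)$ for each $P\in E_j$. It shows that $\{g\}\times S\subset Z_j$ implies $\{g\}\times S\subset Z_{j+1}$. The inclusion holds for $j=0$, and $Z_j$ is eventually empty, but $S$ is not empty. This contradiction shows that $\vec\tau$ determines $G$ in case (a) and $\va^\top\vw$ in case (c).

\emph{Step 3: stability.}
Consider all distributions of $(\vl,R)$ on $K\times\R$ with $\E R^2\le\sigma^2$. They include those allowed in $\mathcal C$. Let $\mathcal M$ be the set of their moment vectors
\begin{align*}
\E\vl^\alpha\quad(|\alpha|\le d_2+q),\qquad \E[\vl^\alpha R]\quad(|\alpha|\le d_2).
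\end{align*}
The set $\mathcal M$ is compact, because the distributions form a tight, weakly closed family over which these monomials are uniformly integrable.

It is also semi-algebraic. The mean of an integrable random vector lies in the convex hull of its range. By Carath\'eodory's theorem, each moment vector, together with $\E R^2$, is therefore attained by a distribution with a bounded number of atoms, and (F1) applies.

The vector $\vec\tau$ is a polynomial function on the compact semi-algebraic set $\Omega=\{G:\|G\|\le1\}\times\mathcal M$. By Step 2 and (F3), applied on $\Omega\times\Omega$,
\begin{align*}
\|G-G'\|\le C\,\|\vec\tau-\vec\tau'\|^{1/\nu}
\end{align*}
in case (a). The same bound holds for $|\va^\top(\vw-\vw')|$ in case (c).

Under the Cauchy design, estimate $\vec\tau$ by the sample means $\hat{\vec\tau}$ of $(\vr)_\alpha$ and $(\vr)_\alpha Y$. By (\ref{eq_Y}) these are unbiased, with single-trial variances bounded uniformly over $\mathcal C$. Choose a point of $\Omega$ whose moment vector is closest to $\hat{\vec\tau}$. That vector is within $2\|\hat{\vec\tau}-\vec\tau\|$ of $\vec\tau$. By Jensen's inequality, the expected error of its read-out, or of $\va^\top\vw$ in case (c), is at most $CT^{-1/(2\nu)}$. \qed

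\paragraph{Theorem \ref{th_main}: logarithmic upper bounds.}
A polynomial of degree at most $q$ is determined linearly by its values at the count patterns $\vk$ with $|\vk|\le q$. It is enough to estimate these values. For $y\ge1$ put
\begin{align*}
b_{\vk}=\vk!\;\E\left[e^{y\rD}1_{\vr=\vk}\right]=e^{yG(\vk)}\,\E\left[\vl^{\vk}e^{-\sum_i\lambda_i}e^{yR}\right].
\end{align*}
The rates are bounded above and away from zero, and $G(\vec0)=0$. So, with constants independent of $y$ and of the model,
\begin{align}
\left|\log(b_{\vk}/b_{\vec0})-yG(\vk)\right|\le C,\qquad b_{\vk}\ge e^{-Cy}. \label{eq_ratio}
\end{align}
The second bound uses Jensen's inequality and $|\E R|\le\sigma$.

Under the Cauchy design, $V=\pi(1+\theta^2)\,ye^{y\theta}\chi$ satisfies
\begin{align*}
\E[V\,|\,\vr,\rD]&=e^{y\rD},\\
\E[V^2\,|\,\vr,\rD]&=\pi y^2\int_{-\infty}^{\rD}(1+\theta^2)e^{2y\theta}\,\rd\theta\le Cy\left(1+(\rD)^2\right)e^{2y\rD}.
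\end{align*}
On the event $\vr=\vk$ we have $|\rD-R|\le C$. Also $2yR\le2\sigma^2y^2+R^2/(2\sigma^2)$. Hence $\E[V^21_{\vr=\vk}]\le e^{Cy^2}$.

Let $\hat b_{\vk}$ be the sample mean of $\vk!\,V1_{\vr=\vk}$. By Chebyshev's inequality and (\ref{eq_ratio}), all ratios $\hat b_{\vk}/b_{\vk}$ lie in $[1/2,3/2]$ except with probability at most $e^{C_1y^2}/T$, for some constant $C_1$. Take $y^2=(\log T)/(2C_1)$. Estimate $G(\vk)$ by $y^{-1}\log(\hat b_{\vk}/\hat b_{\vec0})$, clipped to the known range of $G(\vk)$ and set to zero if undefined. By (\ref{eq_ratio}), the expected error is at most $C/y+CT^{-1/2}=O(1/\sqrt{\log T})$. \qed

\paragraph{Theorem \ref{th_dual}.}
The counts have the same distribution in both models. Multiply (\ref{eq_prior}) by the Poisson probability of $\vr=\vk$. The factors $\exp(\pm\sum_i\lambda_i^0e^{uv_i})$ cancel, so the density of $u$ given $\vr=\vk$ is proportional to
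\begin{align*}
\exp\left\{u\,\vv^\top\vk-\frac{s^2u^2}{2\delta^2}\right\}1_{|u|\le\eta}.
\end{align*}
In the feedback model, $\rD$ given $\vr=\vk$ is therefore $\mathcal N(\delta\vv^\top\vk,s^2)$ conditioned on $|\rD|\le s^2\eta/\delta$. In the feedforward model it has the same normal distribution without conditioning. Conditioning on an event moves a distribution, in total variation, by the probability of the complementary event. Averaging over $\vk$ gives the stated equality.

That probability is at most
\begin{align*}
\Pr\left(|\varepsilon|>\frac{s^2\eta}{2\delta}\right)+\Pr\left(|\vv^\top\vr|>\frac{s^2\eta}{2\delta^2}\right)
\le2e^{-s^2\eta^2/(8\delta^2)}+e^{-s^2\eta/(2\delta^2)}\,\E e^{|\vv^\top\vr|}.
\end{align*}
The last expectation is bounded uniformly in $\delta$, because the rates are. \qed

\paragraph{Theorem \ref{th_main}: lower bounds.}
Take $\vl^0,\vv,\eta$ from a gain arc in $K$, with $\va^\top\vv\ne0$ in case (c). Let $\mu$ be the point mass at $\vl^0$, and put $s=\sigma/2$.

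In the feedforward model, $\E\exp(R^2/\sigma^2)=\sqrt2$. In the feedback model, the density of $R=s^2u/\delta$ is proportional to the $\mathcal N(0,s^2)$ density times a uniformly bounded factor that tends to 1 pointwise as $\delta\to0$. By dominated convergence, $\E\exp(R^2/\sigma^2)\to\sqrt2$. Both models thus belong to $\mathcal C$ for small $\delta$. Their weights are $\delta\vv$ and $\vec0$.

Any design can be simulated from $T$ independent copies of $(\vr,\rD)$. By Theorem \ref{th_dual}, the two distributions of the data are then within total variation distance $CTe^{-c/\delta^2}$. For $\delta^2=c/(2\log T)$ and large $T$, this is at most $1/2$. By the triangle inequality, the two expected errors of any estimator sum to at least half the distance between the two targets. Hence $e_T\ge\delta\|\vv\|/4$ and $e_T(\va)\ge\delta|\va^\top\vv|/4$. \qed

The same construction shows that no exponent $\gamma$ works for all $K$. For an integer $m\ge2$, the curve $K=\{(x,\,x+(x-1)^m):3/4\le x\le5/4\}$ contains no gain arc, since $x+(x-1)^m$ is not a multiple of a power of $x$ on any interval. Use the two models above with $\vl^0=\vv=(1,1)$ and $\eta=\log(5/4)$, and add $(e^u-1)^m$ to the second rate in both. Their rates now lie in $K$. Each has moved by at most $\E|e^u-1|^m=O(\delta^m)$ in total variation, so $e_T\ge cT^{-1/m}$.

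\paragraph{Theorem \ref{th_est}.}
Let $\vec m=\vec m(\vl)=(\vl^\alpha)_{|\alpha|\le d}$, so that $H=\E[\vec m\vec m^\top]$. Then $\ker H$ consists of the coefficient vectors of the polynomials of degree at most $d$ that vanish almost surely, or equivalently on $M$. In particular, $\vec m^\top\Pi=0$ almost surely. Equation (\ref{eq_prod}) with $Q=\vl^{\alpha+\beta}$ and $h=\vw^\top\vr$ gives
\begin{align*}
J=\E\left[(\vw^\top\vl+R)\,\vec m\vec m^\top\right]+A_{\vw}H+HA_{\vw}.
\end{align*}
Multiplying by $\Pi$ on the right removes the first two terms, so $\vw$ solves (\ref{eq_linear}).

Next, $HA_{\vv}\Pi=0$ if and only if $\ker H$ is invariant under $A_{\vv}$, or equivalently under all $e^{uA_{\vv}}$. The matrix $e^{uA_{\vv}}$ maps the polynomial $P(\vl)$ to $P(e^{u\vv}\circ\vl)$. So this invariance holds if and only if $\vv\in L$. Thus $L$ is the kernel of the linear map $\mathcal A:\vv\mapsto HA_{\vv}\Pi$, and $\vw^\perp=\mathcal A^+(J\Pi)$, where $\mathcal A^+$ is the pseudo-inverse.

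The estimator is constructed in three steps.
\begin{enumerate}
\item Compute the sample means $\hat H$ and $\hat J$ of $(\vr)_{\alpha+\beta}$ and $(\vr)_{\alpha+\beta}Y$.
\item Let $\hat\Pi$ project onto the eigenvectors of $\hat H$ with eigenvalues below $T^{-1/4}$.
\item In the map $\vv\mapsto\hat HA_{\vv}\hat\Pi$, set the singular values below $T^{-1/4}$ to zero. Apply its pseudo-inverse to $\hat J\hat\Pi$ to obtain $\hat{\vw}$.
\end{enumerate}

By (\ref{eq_Y}) and the moment assumption, $(\hat H,\hat J)$ obeys the central limit theorem around $(H,J)$. By Weyl's inequality, step 2 selects exactly $\dim\ker H$ eigenvalues with probability tending to 1. The projection onto an isolated group of eigenvalues is a smooth function of the matrix, so $\hat\Pi-\Pi=O_P(T^{-1/2})$. The map in step 3 is then within $O_P(T^{-1/2})$ of $\mathcal A$, and its truncation has the rank of $\mathcal A$ with probability tending to 1. The pseudo-inverse truncated at this fixed rank is smooth near $\mathcal A$. With probability tending to 1, $\hat{\vw}$ is therefore a fixed smooth function of $(\hat H,\hat J)$ whose value at $(H,J)$ is $\vw^\perp$. The delta method gives the normal limit. The statement on factor models is proved next.

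\paragraph{Generic factor models.}
Let $M=\bar{\vl}+{\rm range}\,B$. This is the set $M$ of Theorem \ref{th_est} when $d=1$ and $\vec z$ has nonsingular covariance. By the condition on the minors of $B$, a nonzero vector in ${\rm range}\,B$ has at most $\ell-1$ zero entries.

Suppose that $\vl\circ e^{u\vv}\in M$ for all $u$ near 0, with $\vv\ne\vec0$. Let $I$ be the set of indices at which $\vv$ takes one particular nonzero value. Differentiating in $u$ and using the linear independence of distinct exponentials gives $1_I\circ\vl\in{\rm range}\,B$. Restricted to the rows in $I$, the vector $\bar{\vl}$ is then a combination of the columns of $B$. The condition on the minors of $(\bar{\vl},B)$ forces $|I|\le\ell$.

For a gain arc, $1_I\circ\vl$ is nonzero and has at least $n-\ell$ zero entries. Hence $n\le2\ell-1$, and there is no gain arc when $n\ge2\ell$.

For $\vv\in L$, the argument applies to every $\vl\in M$. Since $|I|\le\ell$, the entries of $\vl$ in $I$ can be chosen freely. So ${\rm range}\,B$ contains a coordinate vector, which has $n-1\ge\ell$ zero entries. This is impossible, and $L=\{\vec0\}$. \qed

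\paragraph{The 2-pool model.}
In the multiplicative case, apply Theorem \ref{th_dual} with $\vl^0=(\Lambda,\Lambda)$, $\vv=(1,-1)$, $s=1$ and $\delta=\rho/\sqrt{2\Lambda}$. Fix $\eta>0$ with $\rho^2\sinh\eta<\eta$. The density of $u$ on $[-\eta,\eta]$ is proportional to $e^{-\Lambda\psi(u)}$, where $\psi(u)=u^2/\rho^2-2(\cosh u-1)$. By the choice of $\eta$ we have $\psi(u)\ge cu^2$ on this interval, and $\psi(u)\sim(\rho^{-2}-1)u^2$ near 0. Rescaling $u$ by $\sqrt\Lambda$ and using dominated convergence gives $2\Lambda\,\E\sinh^2u\to\rho^2/(1-\rho^2)$. Hence
\begin{align*}
{\rm Var}\left(\delta(r_1-r_2)\right)=\rho^2\left(\E\cosh u+2\Lambda\,\E\sinh^2u\right)\to\frac{\rho^2}{1-\rho^2}.
\end{align*}
Since ${\rm Var}\,\varepsilon=1$, the pools' share of the variance tends to $\rho^2$.

The distance between the two models is the feedforward probability that $|\delta\rD|>\eta$, where
\begin{align*}
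\delta\rD=\frac{\rho^2}{2\Lambda}(r_1-r_2)+\frac{\rho}{\sqrt{2\Lambda}}\,\varepsilon .
\end{align*}
Given $u$, its mean is $\rho^2\sinh u$, whose absolute value is at most $\rho^2\sinh\eta<\eta$. Poisson and Gaussian Chernoff bounds, uniform in $|u|\le\eta$, bound the probability by $Ce^{-c\Lambda}$, with constants independent of $\Lambda$. A test with both error probabilities at most $1/3$ therefore needs $T\ge e^{c\Lambda}/(3C)$.

In the additive case, take $Q=(\lambda_1-\lambda_2)(\lambda_1+\lambda_2-2\Lambda)$, for which $Q^*=(r_1-r_2)(r_1+r_2-1-2\Lambda)$. Lemma \ref{lem_pois} gives $\E[Q^*\rD]=\delta\,\E(\lambda_1-\lambda_2)^2$. Also $\E(\lambda_1-\lambda_2)^2=\E(r_1-r_2)^2-2\Lambda$. Together with (\ref{eq_Y}), this proves (\ref{eq_pool}).

The numerator of (\ref{eq_pool}) is of order $\sqrt\Lambda$ and the denominator is of order $\Lambda$. Under the moment assumptions, the single-trial estimates of both have standard deviation $O(\Lambda)$. Their relative errors after $T$ trials are thus $O_P(\sqrt{\Lambda/T})$ and $O_P(T^{-1/2})$, so $O(\Lambda)$ trials suffice. \qed

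\end{document}
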